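\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vfi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tq}{\tilde q}
\newenvironment{pr}{\par\vspace{5pt}\noindent\textbf{\small Proof :}\\}{\hfill\rule{1ex}{1ex}\par\vspace{5pt}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Exponential stabilization of a membrane by a tapered Euler-Bernoulli plate with Kelvin-Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
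An undamped membrane is joined along a smooth interface to an Euler-Bernoulli plate with Kelvin-Voigt damping. Can the plate bring the membrane to rest at a uniform rate? We show that it can if its edge is tapered, and we determine the admissible power tapers. The dimension is at least two and the plate carries the tension of the membrane. Its rigidity and its damping are of order $d^{\alpha}$ and $d^{\beta}$, where $d$ is the distance to the interface and $0<\alpha\le\beta$; if $\alpha<\beta$, the rigidity is exactly $d^\alpha$ near the interface. Exponential decay fails in every geometry unless $3\le\beta\le2\alpha-1$. It holds under the geometric control condition if $3\le\beta\le\max(3\alpha/2,2\alpha-2)$. In the remaining range it holds when every ray meets the interface transversally, and it fails when the membrane is a ball. Under geometric control we also obtain a polynomial rate for all other exponents, and this rate is optimal for a ball. The proof reduces the fourth order resolvent problem to a Helmholtz equation with a thin repulsive barrier.
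\end{abstract}

\section{Introduction}

Kelvin-Voigt damping dissipates the energy of a wave only if the wave enters the viscoelastic material. At high frequency this material is stiff and tends to reflect what it ought to absorb. The difficulty is most severe when a damped plate is attached to an undamped membrane, because the two components obey equations of different orders.

Transmission problems between plates and waves are known to be exponentially stable when both components are damped, see Ammari and Nicaise~\cite{AN} and Barraza Mart\'inez et al.~\cite{BD1}. The results are much weaker when only the plate is damped. For a beam with local Kelvin-Voigt damping joined to a string, Hassine~\cite{H2} proved that the decay is polynomial and not exponential (see also~\cite{AIW}). In several dimensions he obtained a logarithmic rate~\cite{H}, and that paper is our starting point. For a membrane surrounded by a structurally damped or a thermoelastic plate, the decay is again polynomial and not exponential, although the whole plate is dissipative~\cite{BD1,BD2}.

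This leaves the question, raised in~\cite{H}, of whether such a system can decay uniformly. The plates in the works above have constant rigidity. For a single equation with local Kelvin-Voigt damping, the rate is known to depend on the way the coefficient vanishes at the interface~\cite{LL,LZ,BS,H3}. Here we let both the damping and the rigidity vanish there, as they do when the plate is thinned down to an edge.

We now describe the system. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. A smooth closed hypersurface $S\subset\Omega$ divides it into two nonempty open sets, the plate $\Omega_1$ and the membrane $\Omega_2$, with $S=\Omega\cap\p\Omega_1=\Omega\cap\p\Omega_2$. This covers a plate inside a membrane, as in~\cite{H}, and a membrane inside a plate, as in~\cite{BD1}. Let $\nu$ be the outer normal of $\Omega_2$ and let $d=\operatorname{dist}(\cdot,S)$. Denoting by $w=D\Delta u_1+a\Delta\p_tu_1$ the bending moment, we consider
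\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\p_t^2u_1-\Delta u_1+\Delta(D\Delta u_1+a\Delta\p_tu_1)=0&\text{in }\Omega_1\times]0,+\infty[,\\
\p_t^2u_2-\Delta u_2=0&\text{in }\Omega_2\times]0,+\infty[,\\
u_1=u_2,\quad w=0,\quad\p_\nu(u_1-w)=\p_\nu u_2&\text{on }S\times]0,+\infty[,\\
u_1=w=0&\text{on }(\Gamma\cap\p\Omega_1)\times]0,+\infty[,\\
u_2=0&\text{on }(\Gamma\cap\p\Omega_2)\times]0,+\infty[,\\
u(0)=u^0,\quad\p_tu(0)=u^1&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $u=u_j$ in $\Omega_j$. Throughout the paper the rigidity $D$ and the damping $a$ are measurable and satisfy
\begin{equation}\label{hyp}
\begin{gathered}
C^{-1}d^\alpha\le D\le Cd^\alpha,\qquad C^{-1}d^\beta\le a\le Cd^\beta\quad\text{in }\Omega_1,\qquad0<\alpha\le\beta,\\
D=d^\alpha\text{ near }S\text{ if }\alpha<\beta.
\end{gathered}
\end{equation}
Besides the taper, this model differs from that of~\cite{H} in three respects. The damping is positive throughout the plate. The plate carries the tension $-\Delta u_1$, a lower order term that cannot be neglected where $D$ vanishes. Finally, the junction is free of moment, as in~\cite{BD1}, instead of having zero slope. Indeed, for $\alpha\ge1$ the slope of a function of finite energy need not have a trace on $S$.

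The energy
\[
E(t)=\frac12\int_\Omega\big(|\p_tu|^2+|\nabla u|^2\big)\ud x+\frac12\int_{\Omega_1}D|\Delta u|^2\ud x
\]
satisfies $E'(t)=-\int_{\Omega_1}a|\Delta\p_tu|^2\ud x$. We set $\mathcal H=X\times L^2(\Omega)$, where
\[
X=\{u\in H^1_0(\Omega):\ d^{\alpha/2}\Delta(u_{|\Omega_1})\in L^2(\Omega_1)\},
\]
and we define $\mathsf K,\mathsf C:X\to X'$ by
\[
\langle\mathsf Ku,\vfi\rangle=\int_\Omega\nabla u\cdot\nabla\bar\vfi+\int_{\Omega_1}D\Delta u\,\Delta\bar\vfi,\qquad
\langle\mathsf Cu,\vfi\rangle=\int_{\Omega_1}a\Delta u\,\Delta\bar\vfi.
\]
The norm of $X$ is $\langle\mathsf Ku,u\rangle^{1/2}$. The operator associated with~\eqref{sys} is
\[
\A(u,v)=(v,-\mathsf Ku-\mathsf Cv),\qquad\mathcal D(\A)=\{(u,v)\in X\times X:\ \mathsf Ku+\mathsf Cv\in L^2(\Omega)\}.
\]
The system is exponentially stable if $E(t)\le C\mathrm e^{-ct}E(0)$ for some $C,c>0$ and all data in $\mathcal H$.

By a ray we mean a complete generalized bicharacteristic of $\overline\Omega_2$, see~\cite{BLR}. A point $(x,\xi)$ with $x\in S$ is nondiffractive if $x+t\xi\in\Omega_1$ for some arbitrarily small values of $|t|$. We use two geometric conditions. Each includes the usual assumption that $\p\Omega_2$ has no contact of infinite order with its tangent lines.
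\begin{enumerate}
\item[(G)] Every ray meets $S$ at a nondiffractive point.
\item[(T)] Every ray meets $S$ transversally at least once.
\end{enumerate}
Condition (G) is the geometric control condition of Bardos, Lebeau and Rauch. Apart from the contact assumption it is automatic if $\Omega_2\Subset\Omega$, since a ray with only diffractive contacts is a straight line. It also holds if $\Omega_2$ is a thin collar along the boundary of a simply connected, nonconvex, analytic plane domain $\Omega$, since no ray of $\Omega$ stays on $\Gamma$. The stronger condition (T) fails for a ball. It holds for the interior of a nonconvex analytic plane curve $S$ none of whose inflection tangents is tangent to $S$ at a second point.

Our main result is the following. We put $\beta_*=\max(3\alpha/2,\,2\alpha-2)$.

\begin{thm}\label{T1}
Assume~\eqref{hyp}.
\begin{enumerate}
\item[(i)] If $\beta<3$ or $\beta>2\alpha-1$, then~\eqref{sys} is not exponentially stable, whatever the geometry.
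\item[(ii)] If $3\le\beta\le\beta_*$ and (G) holds, then~\eqref{sys} is exponentially stable.
\item[(iii)] If $\beta_*<\beta\le2\alpha-1$, then~\eqref{sys} is exponentially stable when (T) holds. It is not exponentially stable when $\Omega_2$ is a ball, although (G) is then satisfied.
\end{enumerate}
\end{thm}

These three cases cover all exponents allowed by~\eqref{hyp}. To state the rates, we call the edge \emph{blunt} if $\alpha\le2$ or $\beta\le3$, and \emph{thin} if $\alpha>2$ and $\beta>3$. For a blunt edge we set
\[
r_T=r_G=\max(3-\beta,\ \beta+1-2\alpha).
\]
For a thin edge we set
\begin{equation}\label{exp}
r_T=\frac2\alpha(\beta+1-2\alpha)_+,\qquad r_G=\big(\kappa(\beta+1-\alpha)-2\big)_+,\qquad\kappa=\min\Big(\frac4{\alpha+2},\frac2{\alpha-1}\Big).
\end{equation}
Then $0\le r_T\le r_G$. Moreover $r_T=0$ exactly when $3\le\beta\le2\alpha-1$, and $r_G=0$ exactly when $3\le\beta\le\beta_*$.

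\begin{thm}\label{T2}
Assume~\eqref{hyp}. Suppose that (G) holds and $r=r_G$, or that (T) holds and $r=r_T$. Then
\begin{equation}\label{res}
\|(i\mu-\A)^{-1}\|_{\mathcal L(\mathcal H)}\le C(1+|\mu|)^r,\qquad\mu\in\R.
\end{equation}
If $r>0$, then for every integer $k\ge1$ and all data in $\mathcal D(\A^k)$,
\[
E(t)\le\frac{C_k}{(1+t)^{2k/r}}\|(u^0,u^1)\|_{\mathcal D(\A^k)}^2,\qquad t\ge0.
\]
If $\Omega_2$ is a ball and $r_G>0$, neither estimate holds with $0<r<r_G$.
\end{thm}

In a plate made of a single Kelvin-Voigt material, $D$ and $a$ are proportional to the cube of the thickness. The case $\alpha=\beta$ therefore says that the thickness has to vanish at least linearly.

\begin{cor}
Let $D$ and $a$ be measurable and comparable to $d^{3\gamma}$ with $\gamma>0$, and assume (G). Then~\eqref{sys} is exponentially stable if and only if $\gamma\ge1$. For $\gamma<1$ and data in $\mathcal D(\A)$ one has $E(t)=O(t^{-2/(3-3\gamma)})$, and this exponent is optimal when $\Omega_2$ is a ball.
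\end{cor}

To our knowledge, Theorem~\ref{T1} is the first result in which an Euler-Bernoulli plate stabilizes an undamped membrane exponentially through an interface. Grading the edge of a plate to suppress reflections is an idea from acoustics, see Mironov~\cite{Mi}, Vemula, Norris and Cody~\cite{VNC}, and the survey~\cite{Kr}. There it serves to absorb the flexural waves of the plate itself, whereas our waves arrive from outside and meet a medium of increasing speed. We do not prove that a positive exponent $r_T$ is optimal under (T).

\subsection*{The method of analysis}

The thresholds have a simple explanation. At frequency $\mu$, bending takes over from tension at the depth where $\mu^2|D+i\mu a|\approx1$. If $\beta<3$, this depth is much smaller than a wavelength and the plate acts as a wall. If the edge is thin, an oblique wave turns back near the depth $\mu^{-2/\alpha}$. Its attenuation on the way is $\mu^4\int_0^{\mu^{-2/\alpha}}s^\beta\ud s$, which tends to zero when $\beta>2\alpha-1$. A wave creeping along $S$ penetrates less deeply, and this produces $\beta_*$.

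We prove~\eqref{res} by contradiction. As in~\cite{H}, we split the plate equation into two equations of second order. We then eliminate the moment in a boundary layer and obtain a Helmholtz equation with a repulsive potential. The semiclassical measure of its solution obeys the transport equation of the Dirichlet problem, with the force exerted by the potential in place of the Neumann data. It remains to show that this force vanishes. The negative results come from a conservative problem in which the viscosity is replaced by additional rigidity. We use a counting argument in a general geometry and whispering gallery modes in a ball.

Section~\ref{s2} treats well-posedness. Section~\ref{s3} contains the analysis of the boundary layer, Section~\ref{s4} the proof of~\eqref{res}, and Section~\ref{s5} the lower bounds. We write $\|\cdot\|$ for $L^2$ norms and $\lesssim$ for inequalities up to a constant independent of the frequency. For the semiclassical calculus we refer to~\cite{Zw}.

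\section{Existence and uniqueness}\label{s2}

The space $X$ is a Hilbert space. It contains $H^2\cap H^1_0(\Omega)$ and is compactly embedded in $L^2(\Omega)$. Moments are always extended by zero to $\Omega_2$. The next lemma recovers the transmission conditions from the weak formulation.

\begin{lem}\label{split}
Let $u\in H^1_0(\Omega)$, $w\in L^2(\Omega_1)$ and $F\in L^2(\Omega)$. Suppose that $\int\nabla u\cdot\nabla\bar\vfi+\int w\Delta\bar\vfi=\int F\bar\vfi$ for all $\vfi\in H^2\cap H_0^1(\Omega)$. Then $z=u-w$ belongs to $H^2\cap H^1_0(\Omega)$, $-\Delta z=F$, and $w\in H^1_0(\Omega_1)$.
\end{lem}
\begin{pr}
The assumption reads $\int z(-\Delta\bar\vfi)=\int F\bar\vfi$, so $z$ is the solution of the Dirichlet problem with source $F$. Hence $w=u-z\in H_0^1(\Omega)$, and $w$ vanishes in $\Omega_2$.
\end{pr}

If $w\in H^1_0(\Omega_1)$ and $d^{-\alpha/2}w\in L^2$, Hardy's inequality shows that $w$ is a limit of functions of $C_c^\infty(\Omega_1)$ in both norms. In particular $\int\nabla w\cdot\nabla\bar\vfi=-\int w\Delta\bar\vfi$ for $\vfi\in X$. This also justifies the use of such functions, times a Lipschitz weight, as multipliers.

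\begin{thm}
The operator $\A$ generates a semigroup of contractions on $\mathcal H$, and $i\R$ is contained in its resolvent set.
\end{thm}
\begin{pr}
We have $\re\langle\A(u,v),(u,v)\rangle_{\mathcal H}=-\langle\mathsf Cv,v\rangle\le0$. The equation $(\tau-\A)(u,v)=(f,g)$ is equivalent to
\[
v=\tau u-f,\qquad(\mathsf K+\tau\mathsf C+\tau^2)u=g+(\tau+\mathsf C)f.
\]
For $\tau=1$ it is solved by the Lax-Milgram lemma, and the Lumer-Phillips theorem applies.

For $\mu\in\R$, the operator $P(\mu)=\mathsf K+i\mu\mathsf C-\mu^2:X\to X'$ is a compact perturbation of a coercive operator, so it suffices to prove that it is injective. This is clear for $\mu=0$. If $\mu\ne0$ and $P(\mu)u=0$, the imaginary part of $\langle P(\mu)u,u\rangle$ gives $\Delta u=0$ in $\Omega_1$. Then $-\Delta u=\mu^2u$ in $\Omega$. Thus $u=0$ in $\Omega_1$, and $u=0$ in $\Omega$ by analyticity.
\end{pr}

We shall use the following criteria, valid for a bounded semigroup on a Hilbert space whose generator has no spectrum on $i\R$. Exponential stability is equivalent to~\eqref{res} with $r=0$, see~\cite{Pr}. For $r>0$ and $k\geq1$, estimate~\eqref{res} is equivalent to $\|\mathrm e^{t\A}\A^{-k}\|=O(t^{-k/r})$, see~\cite{BT}. By complex conjugation it is enough to consider $\mu\ge1$.

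For $0<h\le1$ and $\lambda$ in a fixed compact subset of $]0,+\infty[$ we put
\[
\mu=\sqrt\lambda/h,\qquad q=h^{-2}D,\qquad b=h^{-4}a,\qquad\zeta=q+i\sqrt\lambda\,hb,
\]
\[
\mathfrak p(u,\vfi)=h^2\langle P(\mu)u,\vfi\rangle=\int_\Omega(h^2\nabla u\cdot\nabla\bar\vfi-\lambda u\bar\vfi)+\int_{\Omega_1}\zeta\,h^2\Delta u\;h^2\Delta\bar\vfi .
\]
Integrals containing $q$, $b$ or $\zeta$ are taken over $\Omega_1$. Let $N(\mu)=1+\mu\|P(\mu)^{-1}\|_{L^2\to L^2}$.

\begin{lem}\label{abs}
The following hold for $\mu\ge1$.
\begin{enumerate}
\item[(a)] $N(\mu)$ is comparable to $1+\|(i\mu-\A)^{-1}\|$.
\item[(b)] Suppose that $u\in X$ and that, for all $\vfi\in X$,
\[
h^{-1}|\mathfrak p(u,\vfi)|\le A_1\big(\|\vfi\|+\|(q+hb)^{1/2}h^2\Delta\vfi\|\big)+A_2\|b^{1/2}h^2\Delta\vfi\|.
\]
Then $\|u\|\lesssim A_1N(\mu)+A_2N(\mu)^{1/2}$.
\item[(c)] Two pairs $(D,a)$ satisfying~\eqref{hyp} with the same exponents have comparable functions $N$.
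\end{enumerate}
\end{lem}
\begin{pr}
(a) Let $(i\mu-\A)U=F$ with $U=(u,v)$ and $F=(f,g)$. Then $P(\mu)v=i\mu g-\mathsf Kf$. The case $f=0$ gives $N\le1+\|(i\mu-\A)^{-1}\|$. The real part of $\langle P(\mu)\vfi,\vfi\rangle$ gives $\|P(\mu)^{-1}\|_{L^2\to X}\lesssim N$, and by transposition $\|P(\mu)^{-1}\|_{X'\to L^2}\lesssim N$. Hence $\|v\|\lesssim N\|F\|_{\mathcal H}$. Finally
\[
\|u\|_X^2=(g,u)+(v,v+f)-\langle\mathsf Cv,u\rangle,\qquad\langle\mathsf Cv,v\rangle\le\|F\|_{\mathcal H}\|U\|_{\mathcal H}.
\]
Since $a\lesssim D$, we obtain $\|U\|_{\mathcal H}\lesssim\|v\|+\|F\|_{\mathcal H}$.

(b) Take $\bar\vfi=h^{-1}P(\mu)^{-1}\bar u$, so that $\mathfrak p(\cdot,\vfi)=h(\cdot,u)$ and $\|\vfi\|\lesssim N\|u\|$. The imaginary and real parts of $\mathfrak p(\vfi,\vfi)$ give $\|b^{1/2}h^2\Delta\vfi\|\lesssim N^{1/2}\|u\|$ and $\|q^{1/2}h^2\Delta\vfi\|\lesssim N\|u\|$. Since $\mathfrak p(u,\vfi)=h\|u\|^2$, the claim follows.

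(c) Take $\lambda=1$ and mark the second pair by a hat. By~\eqref{hyp}, $|D-\hat D|\lesssim a$, so $|\zeta-\hat\zeta|\lesssim hb$. If $\hat{\mathfrak p}(u,\cdot)=h(f,\cdot)$, then (b) applies with $A_1=\|f\|$ and $A_2\lesssim\|b^{1/2}h^2\Delta u\|\lesssim(\|f\|\|u\|)^{1/2}$. Thus $\|u\|\lesssim N\|f\|$, that is, $\hat N\lesssim N$. The two pairs play symmetric roles.
\end{pr}

By (c) we may assume from now on that
\[
q=h^{-2}d^\alpha,\qquad b=h^{-4}d^\beta\qquad\text{in }\Omega_1.
\]

\section{Estimates near the interface}\label{s3}

Let $s$ be the signed distance to $S$, positive in $\Omega_1$. Fix $s_0>0$ such that $(s,x')\in[-s_0,s_0]\times S$ are coordinates on a collar contained in $\Omega$. In the collar we identify a function with its product by the square root of the Jacobian, and regard it as a function of $s$ with values in $L^2(S)$. We write $|\cdot|_S$ and $(\cdot,\cdot)_S$ for the norm and the scalar product of $L^2(S)$, and a prime for $\p_s$. Then
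\begin{equation}\label{lap}
\Delta=\p_s^2-L(s),\qquad L(s)=-\Delta_S+sL_1(s)+c_0(s,x'),
\end{equation}
where $L(s)$ is a smooth family of self-adjoint elliptic operators on $S$, $L_1(s)$ has order two, and $c_0$ is smooth.

In this section $\lambda=1$ and $r\ge r_T$. We consider sequences $h\to0$, $u\in X$ and $f\in L^2(\Omega)$, written without index, such that
\begin{equation}\label{seq}
\|u\|=1,\qquad\mathfrak p(u,\cdot)=h(f,\cdot),\qquad\eta:=h^{-r}\|f\|\longrightarrow0.
\end{equation}
Put $m=h^2\Delta u$ in $\Omega_1$, $w=\zeta m$ and $z=u-w$. Testing with $u$ gives
\begin{equation}\label{diss}
\int b|m|^2\le\eta h^r,\qquad\int q|m|^2\lesssim1.
\end{equation}
By Lemma~\ref{split}, $z\in H^2\cap H^1_0(\Omega)$, $w\in H^1_0(\Omega_1)$, and
\begin{align}
(-h^2\Delta-1)z&=w+hf&&\text{in }\Omega,\label{ez}\\
-h^2\Delta w+m&=-u-hf&&\text{in }\Omega_1.\label{ew}
\end{align}

\begin{lem}\label{cac}
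Let $\chi\in C^\infty(\overline\Omega_1;[0,1])$ vanish near $S$ and satisfy $h|\nabla\chi|+h^2|\nabla^2\chi|\lesssim1$. Then
\[
\int\chi^4|u|^2\lesssim\int_{\supp\chi}\big((1+q)|m|^2+h^2|f|^2\big)+\int_{\supp\nabla\chi}|w|^2.
\]
\end{lem}
\begin{pr}
Multiplying $h^2\Delta u=m$ by $\chi^6\bar u$ gives $\|\chi^3h\nabla u\|\lesssim\|\chi^2u\|+\|\chi m\|$. Testing~\eqref{seq} with $\chi^4u$ gives
\[
\int\chi^4|u|^2=\int\chi^4q|m|^2-\re\int\chi^4(m+hf)\bar u+\re\int w\,[h^2\Delta,\chi^4]\bar u.
\]
The commutator is supported in $\supp\nabla\chi$ and bounded by $C(\chi^3|h\nabla u|+\chi^2|u|)$. We conclude by Young's inequality.
\end{pr}

We now choose a depth $\delta$, a weight $W(s)$ and a potential $V(s)$. For a blunt edge we take
\[
\delta=h,\qquad W=1/h,\qquad V=0.
\]
For a thin edge we put $\eps=1/|\log(\eta+h)|$ and
\[
\delta=\eps\min\big(h^{2/\alpha},h^{4/(\beta+1)}\big),\qquad W=b+q/s.
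\]
In that case $V=0$ for $s\le0$, while for $s>0$ the number $V\in[0,1[$ is the root of
\begin{equation}\label{defV}
V=q(1-V)^2.
\end{equation}
For a thin edge we have $h/\delta\to0$ and $|\zeta(C\delta)|\to0$ for every fixed $C$. On $]0,2\delta]$ we have $V\le q$, $V'\asymp q/s$ and $|V''|\lesssim q/s^2$. For both kinds of edge, $W$ is nondecreasing and $W(2\delta)\lesssim1/\delta$.

The solution is small at the depth $\delta$ and beyond it:
\begin{equation}\label{deep}
\int_{\Omega_1\cap\{d>\delta/2\}}|u|^2+\int_{\delta/4<s<3\delta}|w|^2+\int_{\delta<s<2\delta}\big(|z|^2+|h\nabla z|^2\big)=o\big(\delta^2W(\delta)\big).
\end{equation}
Indeed, $(1+q)/b$ is a nonincreasing function of $d$. Hence Lemma~\ref{cac}, estimate~\eqref{diss} and the interior gradient estimate for~\eqref{ez} bound the left side by
\[
C\eta h^r\,\frac{1+|\zeta(\delta)|^2}{b(\delta)}+Ch^2\|f\|^2.
\]
For a blunt edge this is $O(\eta h)$, because $|\zeta(h)|\ge1$ and
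\begin{equation}\label{cell}
|\zeta(h)|^2/b(h)=h^{2\alpha-\beta}+h^{\beta-2}\le2h^{1-r_T}.
\end{equation}
For a thin edge it is $O(\delta\eps^{-\beta-1}\eta)$, because $\delta b(\delta)=\eps^{\beta+1}h^{r_T}$. This suffices since $\delta W(\delta)\ge\eps^{\beta+1}$ and $\eps^{-2\beta-2}\eta\to0$.

Let $\theta$ be a cut-off at scale $\delta$, equal to $1$ in $\Omega_2\cup\{0\le s\le\delta\}$ and to $0$ in $\Omega_1\cap\{d\ge2\delta\}$. Put $Z=\theta z$ and $\varrho=w+Vz$. Then
\begin{equation}\label{eZ}
(-h^2\Delta-1+V)Z=hG,\qquad G=\theta f+g,\qquad g=h^{-1}\big(\theta\varrho-[h^2\Delta,\theta]z\big),
\end{equation}
and $g$ is supported in $0\le s\le2\delta$. We measure $Z$ in this layer by
\[
M^2=1+\int_0^{2\delta}V'|Z|_S^2\ud s+\frac1\delta\int_0^{2\delta}|hZ'|_S^2\ud s.
\]

\begin{lem}\label{rem}
We have $\|Z\|+\|h\nabla Z\|+\|h^2\Delta Z\|=O(1)$ and $\int|g|^2/W=o(M^2)$.
\end{lem}
\begin{pr}
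The commutator $[h^2\Delta,\theta]z$ is supported in $\delta\le s\le2\delta$ and bounded by $C(h/\delta)(|z|+|h\nabla z|)$. By~\eqref{deep} it contributes $o(1)$ to $\int|g|^2/W$. Moreover $Z=\theta u-\theta w$ and $-h^2\Delta Z=\theta u+h\theta f-[h^2\Delta,\theta]z$. It is therefore enough to prove that
\[
\|\theta w\|=O(1),\qquad\int\theta^2|\varrho|^2/W=o(h^2M^2).
\]

\emph{Blunt edge.} Here $\varrho=w$. Multiply~\eqref{ew} by $\theta^2\bar w$. Since $\re(m\bar w)\ge0$, we get from~\eqref{deep}
\[
\|h\nabla(\theta w)\|^2\le-\re\int\theta^2(u+hf)\bar w+o(h).
\]
Poincar\'e's inequality in the layer gives $\|\theta w\|=O(1)$. Substituting $u=z+w$ and using Poincar\'e's inequality for $Z$, we also get
\begin{equation}\label{wb}
\|h\nabla(\theta w)\|^2+\|\theta w\|^2\lesssim\int_{s>0}|Z|^2+o(h)\lesssim hM^2.
\end{equation}
As $w$ vanishes on $S$, it follows that $\int_{s<\tau h}|w|^2\lesssim\tau^2hM^2$ for $0<\tau<1$. For fixed $\tau$, \eqref{diss} and~\eqref{cell} give $\int_{\tau h<s<2h}|w|^2=o(h)$. Hence $\|\theta w\|^2=o(hM^2)$, as required.

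\emph{Thin edge.} By~\eqref{diss},
\begin{equation}\label{wt}
\|\theta w\|^2\lesssim q(2\delta)+h^2b(2\delta)\longrightarrow0.
\end{equation}
Since $m=(w-ihbm)/q$, equation~\eqref{ew} reads $(-h^2\Delta+1+1/q)w=-z-hf+ihbm/q$. By~\eqref{defV} we have $V(2-V+1/q)=1$, so~\eqref{ez} gives
\[
(-h^2\Delta+1+1/q)(Vz)=z+V\varrho+hVf-[h^2\Delta,V]z.
\]
The terms $z$ cancel in the sum of these equations:
\[
(-h^2\Delta+1-V+1/q)\varrho=\Phi:=-(1-V)hf+ihbm/q-[h^2\Delta,V]z.
\]
Multiply by $\theta^2\omega\bar\varrho$, where $\omega=q/W$ satisfies $\omega\le s$ and $|\omega'|\lesssim\omega/s$. The Laplacian contributes at least $-\int|h\nabla(\theta\omega^{1/2})|^2|\varrho|^2$ to the real part. The part of this term coming from $\omega'$ is absorbed, because $h^2/s^2=s^{\alpha-2}/q$ and $\alpha>2$. Therefore
\[
\int\theta^2\frac{|\varrho|^2}W\lesssim\int\theta^2\frac{q^2|\Phi|^2}W+\frac{h^2}{\delta^2W(\delta)}\int_{\delta<s<2\delta}|\varrho|^2.
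\]
The last term is $o(h^2)$ by~\eqref{deep}. Since $W\ge b$ and $W\ge q/s$,
\[
\frac{q^2|\Phi|^2}{h^2W}\lesssim qs|f|^2+b|m|^2+\frac{q^3}s|hz'|^2+\Big(\frac{hq}s\Big)^2V'|z|^2.
\]
On $]0,2\delta]$ we have $q^3/s=o(1/\delta)$ and $hq/s=o(1)$. By~\eqref{diss} and~\eqref{deep}, the integral of the right side over the layer is $o(M^2)$.
\end{pr}

The next lemma bounds the normal derivative, including at glancing frequencies. It is related to the restriction bounds for Neumann data in~\cite{CHT}.

\begin{lem}\label{rel}
We have $M=O(1)$. The function $y=(h^2+|Z|_S^2)^{1/2}$ satisfies $|hy'|\lesssim1$ for $s\ge0$.
\end{lem}
\begin{pr}
By Lemma~\ref{rem} and the bound $W\lesssim1/\delta$,
\[
\int|G|_S\ud s=o(M),\qquad\int|G|_S|hZ'|_S\ud s=o(M^2).
\]
The function $e=|hZ'|_S^2+((1-V-h^2L)Z,Z)_S$ satisfies the Rellich identity
\begin{equation}\label{rellich}
e'=-V'|Z|_S^2-(h^2L'Z,Z)_S-2\re(G,hZ')_S.
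\end{equation}
We have $e(2\delta)=0$. Since $\int_{-s_0}^0|e|\lesssim1$, we also have $|e|\lesssim1$ at some negative value of $s$. As $V'\ge0$, integration gives
\begin{equation}\label{force}
\int V'|Z|_S^2\ud s+e_*\le C+o(M^2),\qquad e_*:=\sup|e|.
\end{equation}
Put $p=hy'$. Then $|p|\le|hZ'|_S$, and differentiating $yy'=\re(Z',Z)_S$ gives
\begin{equation}\label{ric}
h(yp)'=hyp'+p^2=2|hZ'|_S^2-e-h\re(G,Z)_S.
\end{equation}
Hence $p'\ge-|G|_S$ almost everywhere on the set where $p^2\ge e_*$.

Let $\Theta=1+e_*^{1/2}+\int|G|_S\ud s$ and let $0\le s_1\le2\delta$. If $p(s_1)>\Theta$, then $p$ stays above $1+e_*^{1/2}$ to the right of $s_1$, which contradicts $p(2\delta)=0$. If $p(s_1)<-\Theta$, then $p$ stays below $-1-e_*^{1/2}$ to the left of $s_1$. In that case $y(s)\ge|s|/h$ for $-s_0<s<0$, which contradicts $\|Z\|=O(1)$ for small $h$. Thus $|p|\le\Theta$ and $y\le3\delta\Theta/h$ on $[0,2\delta]$.

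Integrating~\eqref{ric} over $[0,2\delta]$ now gives $\int_0^{2\delta}|hZ'|_S^2\lesssim\delta\Theta^2$. With~\eqref{force} we get $M^2\le C+o(M^2)$. So $M$ and $\Theta$ are bounded.
\end{pr}

\begin{lem}\label{fin}
We have $\|Z\|\to1$ and $\int_{s>0}W(|Z|^2+|hZ'|^2)=O(1)$. If $r\ge r_G$, then $\int V'|Z|^2\to0$.
\end{lem}
\begin{pr}
By~\eqref{deep}, \eqref{wb} and~\eqref{wt}, $u-Z=(1-\theta)u+\theta w$ tends to zero in $L^2$. For a blunt edge the other claims follow from $M=O(1)$, Poincar\'e's inequality and $V=0$.

Let the edge be thin. Apply Lemma~\ref{cac} on the dyadic shells covering $h<s<2\delta$, where $|\zeta|\lesssim1$, multiply by the size of $b$ on each shell, and sum. This gives
\begin{equation}\label{bz}
\int_{s>h}b|Z|^2\lesssim\int b|m|^2+h^2b(\delta)\|f\|^2\lesssim\eta h^r.
\end{equation}
The bound on $y'$ gives $\int_{0<s<h}b|Z|^2\lesssim\int_{h<s<2h}b|Z|^2+h^{\beta-3}$. Together with $M=O(1)$, this proves the weighted bound.

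Suppose that $r\ge r_G$. Let $\ell=h^\kappa$ with $\kappa<1$ as in~\eqref{exp}, and fix $0<\tau<1$. For $s\ge\tau\ell$ we have $V'\lesssim h^2s^{\alpha-1-\beta}b\le C_\tau h^{-r_G}b$. By~\eqref{bz}, this region contributes $o(1)$ to $\int V'|Z|^2$.

It remains to consider $s\le\tau\ell$. If $\alpha\ge4$, then $V'\lesssim\tau^{\alpha-1}$ there. If $\alpha<4$, then $q(\ell)=h^2/\ell^2$. Since $\int(q/s)|Z|^2\lesssim1$, we have $|Z|_S\lesssim\ell/h$ at some point of $[\ell,2\ell]$, and hence on $[0,\ell]$ by the bound on $y'$. The contribution of $s\le\tau\ell$ is then $O(\tau^\alpha)$. In both cases we conclude by letting $\tau\to0$.
\end{pr}

\section{Resolvent estimate}\label{s4}

We recall the propagation theorem for measures. Write $H=2\xi\cdot\nabla_x$. For $(x,\xi')\in T^*\p\Omega_2$ with $|\xi'|\le1$, put $\xi^\pm=\xi'\pm(1-|\xi'|^2)^{1/2}\nu$.

\begin{prop}\label{prop}
Assume that $\p\Omega_2$ has no contact of infinite order with its tangent lines. Let $\sigma$ and $\sigma_b$ be finite nonnegative measures on $\overline\Omega_2\times\{|\xi|=1\}$ and on $T^*\p\Omega_2\cap\{|\xi'|\le1\}$. Suppose that, for all $\phi\in C_c^\infty(\R^{2n})$,
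\begin{equation}\label{tr}
\int H\phi\ud\sigma=\int\frac{\phi(x,\xi^+)-\phi(x,\xi^-)}{2(1-|\xi'|^2)^{1/2}}\ud\sigma_b,
\end{equation}
where the quotient means $\nu\cdot\nabla_\xi\phi$ if $|\xi'|=1$. Then $\supp\sigma$ is a union of rays.
\end{prop}

Equation~\eqref{tr} is due to G\'erard and Leichtnam~\cite{GL} for the Dirichlet problem. For the passage from it to propagation along rays see Burq and Lebeau~\cite{BL}. The statement is isolated in this form, with an additional time variable, in~\cite{BDL}.

Suppose that~\eqref{res} is false. By Lemma~\ref{abs} there are sequences satisfying~\eqref{seq}, and we form $Z$ as in Section~\ref{s3}. After extraction, $Z$ (extended by zero) has a semiclassical measure $\sigma$. It has mass one, since $\|Z\|\to1$ and $h\nabla Z$ is bounded. It is carried by $\overline\Omega_2\times\{|\xi|=1\}$, since $\delta\to0$ and $(-h^2\Delta-1)Z=hG-VZ\to0$ in $L^2(\Omega)$.

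\medskip\noindent\emph{The transport equation.} Away from $S$, the function $Z$ solves the Dirichlet problem for $-h^2\Delta-1$ with a source $o(h)$ in $L^2$. So~\eqref{tr} holds there, with $\sigma_b$ the measure of $h\p_\nu Z$ on $\Gamma$, see~\cite{GL}. On $T^*S$ we define $\sigma_b$ by
\[
\int\phi\ud\sigma_b=\lim\int V'(s)\,(\mathrm{Op}_h(\phi)Z,Z)_S\ud s,\qquad\phi\in C_c^\infty(T^*S).
\]
By Lemma~\ref{rel} and the sharp G\aa rding inequality, the limit exists along a subsequence and is a finite nonnegative measure.

Let $\xi_n$ be the variable dual to $s$. Given $\phi_0,\phi_1\in C_c^\infty(]-s_0,s_0[\times T^*S)$, let $B_0,B_1$ be their tangential quantizations and put $B=B_0+B_1hD_s$, where $D_s=-i\p_s$. By~\eqref{eZ},
\[
\frac ih\big([-h^2\Delta+V,B]Z,Z\big)=i(BZ,G)-i(G,B^*Z).
\]
The right side tends to zero by Lemmas~\ref{rem}--\ref{fin}, because it is bounded by
\[
C\|f\|+C\Big(\int|g|^2/W\Big)^{1/2}\Big(\int_{s>0}W(|Z|^2+|hZ'|^2)\Big)^{1/2}.
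\]
Since $V$ depends only on $s$, we have $\frac ih[V,B]=-V'B_1$. As $Z$ is bounded in the semiclassical space $H^2$, we obtain in the limit
\begin{equation}\label{tr2}
\int H(\phi_0+\xi_n\phi_1)\ud\sigma=\int\phi_1|_{s=0}\ud\sigma_b.
\end{equation}
Taking $\phi_0=0$ and $\phi_1$ supported where $|\xi'|>1$ shows that $\sigma_b$ is carried by $|\xi'|\le1$. By Malgrange's division theorem, a test function $\phi$ supported over the collar agrees on $\{|\xi|=1\}$ with some $\phi_0+\xi_n\phi_1$. The field $H$ is tangent to this set, and $\phi_1|_{s=0}$ is the quotient in~\eqref{tr}. So~\eqref{tr2} gives~\eqref{tr} near $S$.

\medskip\noindent\emph{Vanishing of the boundary measure.} If $r=r_G$, then $\sigma_b=0$ on $T^*S$ by Lemma~\ref{fin}. We claim that in every case $\sigma_b=0$ on $T^*S\cap\{|\xi'|<1\}$.

Let $\psi\in C_c^\infty(]-1,1[)$ be real and put $Y=\psi(-h^2\Delta_S)Z$. Then $Y$ solves~\eqref{eZ} with $G$ replaced by $\psi(-h^2\Delta_S)G$ plus a term bounded in $L^2$. Identity~\eqref{rellich} for $Y$, integrated from $2\delta$, shows that
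\[
|hY'|_S^2+((1-V-h^2L)Y,Y)_S\lesssim1.
\]
For $0\le s\le2\delta$ the left side is at least $c|Y|_S^2$, by~\eqref{lap}, the support of $\psi$, and $V(2\delta)\to0$. Hence $\int V'|Y|^2\lesssim V(2\delta)\to0$, which proves the claim.

\medskip\noindent\emph{The contradiction.} By Proposition~\ref{prop}, $\supp\sigma$ contains a ray. Under either hypothesis of Theorem~\ref{T2}, this ray passes through a nondiffractive point $(x,\xi)$ with $x\in S$, near which the right side of~\eqref{tr} vanishes. Thus $H\sigma=0$ near $(x,\xi)$ in $\R^{2n}$, and $(x+t\xi,\xi)\in\supp\sigma$ for all small $|t|$. Some of these points lie over $\Omega_1$, which is impossible.

This proves~\eqref{res}. The decay statements of Theorems~\ref{T1} and~\ref{T2} follow from the criteria recalled in Section~\ref{s2}.

\section{Lower bounds for the resolvent}\label{s5}

The remaining statements of both theorems follow from the next result, Lemma~\ref{abs}(a), and the same criteria.

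\begin{thm}\label{T3}
\begin{enumerate}
\item[(a)] If $r_T>0$, then $N$ is unbounded, whatever the geometry.
\item[(b)] If $\Omega_2$ is a ball and $r_G>0$, then $N(\mu)\gtrsim\mu^{r_G}$ along a sequence $\mu\to+\infty$.
\end{enumerate}
\end{thm}

Let $\Omega'=\Omega_2\cup\{0\le s<s_0\}$ and $\tq=q+hb$. We use the closed real form
\begin{equation}\label{aux}
\int_{\Omega'}|h\nabla\phi|^2+\int_{0<s<s_0}\tq\,|h^2\Delta\phi|^2,
\end{equation}
defined on the analogue of $X$ for $\Omega'$. By the min-max principle, its eigenvalues lie between the Dirichlet eigenvalues of $-h^2\Delta$ in $\Omega'$ and those in $\Omega_2$. By Weyl's law there is a constant $\Lambda$ such that, for small $h$, at least $ch^{-n}$ of them belong to $[1,\Lambda]$.

Let $\phi$ be a normalized eigenfunction with eigenvalue $\lambda\in[1,\Lambda]$. We now write $m=h^2\Delta\phi$ for $s>0$, $w=\tq m$ and $z=\phi-w$. Then $\|w\|\lesssim h^{-3/2}$. By Lemma~\ref{split} in $\Omega'$, the function $w$ vanishes at $s=0$ and at $s=s_0$, and
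\begin{equation}\label{eig}
-h^2\Delta z=\lambda\phi\ \text{ in }\Omega',\qquad(-h^2\Delta+1/\tq)w=-\lambda\phi,\quad h^2\Delta\phi=w/\tq\ \text{ for }0<s<s_0.
\end{equation}

\subsection*{An arbitrary geometry}

Assume that $r_T>0$. Put $\ell=h$ for a blunt edge and $\ell=h^{2/\alpha}$ for a thin edge. Then
\begin{equation}\label{ell}
\tq(s)\ge(s/\ell)^\alpha\quad\text{for }s\ge\ell,\qquad\tq(\ell)\ell^3\longrightarrow0.
\end{equation}
Only waves that are almost normal to $S$ go much deeper than $\ell$, and we filter them out. Fix $0<\eps<1$. A \emph{filter} is an operator $Q=\psi(-h^2\Delta_S)$, where $\psi\in C^\infty(\R;[0,1])$ is supported in $]\eps^2/4,+\infty[$ and equals $1$ near $+\infty$. By~\eqref{lap} and the symbolic calculus, for each filter $Q$ there is a filter $\widetilde Q$ such that
\begin{equation}\label{comm}
|[h^2L(s),Q]Y|_S\lesssim h(|s|+h)|\widetilde QY|_S+O(h^\infty)|Y|_S.
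\end{equation}
We also fix a large number $p$. Constants may depend on $\eps$, $p$ and the filters, except those denoted by $C_0$.

\begin{lem}\label{agm}
Let $\omega=(K+s/\ell)^p$ and $J^2=\int_{0<s<2K\ell}|\phi|^2$. If the constant $K$ is large enough, every filter satisfies
\[
\int_{s>0}\omega^2\big(|Q\phi|^2+(1+1/\tq)|Qw|^2+|hQw'|^2\big)+\int_{s>2K\ell}\omega^2|hQ\phi'|^2\lesssim J^2+O(h^\infty).
\]
\end{lem}
\begin{pr}
Norms in this proof are taken over $0<s<s_0$. On the range of a filter, $h^2L(s)\ge c\eps^2$ for small $h$. Also $|h\omega'|\le(p/K)\omega$. Apply $Q$ to the second equation in~\eqref{eig} and multiply by $\omega^2\overline{Qw}$. For large $K$ this gives
\[
\|\omega Qw\|+\|\omega\tq^{-1/2}Qw\|+\|\omega hQw'\|\le C_\eps\|\omega Q\phi\|+Ch\|\omega\widetilde Qw\|+O(h^\infty).
\]
Let $\chi(s)$ vanish for $s\le K\ell$ and equal $1$ for $s\ge2K\ell$. Apply $Q$ to the third equation and multiply by $\chi^2\omega^2\overline{Q\phi}$. By~\eqref{ell},
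\[
\|\chi\omega Q\phi\|+\|\chi\omega hQ\phi'\|\le C_\eps K^{-\alpha}\|\omega Qw\|+C_KJ+Ch\|\omega\widetilde Q\phi\|+O(h^\infty).
\]
The constant $C_\eps$ depends neither on $K$ nor on $Q$, and $\|(1-\chi)\omega Q\phi\|\le C_KJ$. Taking $K$ large, we bound all the norms in the statement by
\[
CJ+Ch\big(\|\omega\widetilde Q\phi\|+\|\omega\widetilde Qw\|\big)+O(h^\infty).
\]
We iterate this inequality. Each step gains a factor $h$, while $\|\omega\phi\|$ and $\|\omega w\|$ are bounded by a fixed power of $1/h$.
\end{pr}

Let $\Pi_t$ be the spectral projector of $-h^2\Delta_S$ on $[0,t^2]$. Let $\chi_0(s)$ be a cut-off equal to $0$ for $s\le-s_0/2$ and to $1$ for $s\ge-s_0/4$. Put $\chi_1(s)=\chi_0(-s)$.

\begin{lem}\label{count}
For small $h$, the eigenfunction $\phi$ can be chosen so that $J^2\lesssim\ell$ and
\[
\int_{-s_0}^{s_0}|\Pi_{3\eps}\phi|_S^2\ud s+\int_{-s_0/2}^{-s_0/4}|\Pi_{3\eps}h\phi'|_S^2\ud s\le C_0\eps^{n-1}.
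\]
\end{lem}
\begin{pr}
We first dispose of high tangential frequencies. Let $Q$ be a filter with $\psi=0$ below $R^2/4$ and $\psi=1$ above $R^2$. By~\eqref{comm} and Lemma~\ref{agm}, in which $J\le1$, the functions $[h^2\Delta,\chi_0Q]z$ and $[h^2\Delta,Q]w$ are $O(h)$ in $L^2$. The first two equations in~\eqref{eig} then give
\[
cR^2\big(\|\chi_0Qz\|+\|Qw\|\big)\le2\Lambda\|\chi_0Q\phi\|+O(h).
\]
Since $\phi=z+w$, a large fixed $R$ yields $\|\chi_0Q\phi\|=O(h)$. Hence
\[
J^2\le\int_0^{2K\ell}|\Pi_R\phi|_S^2\ud s+O(h^2).
\]

Let $(\phi_j)$ be an orthonormal family of at least $ch^{-n}$ eigenfunctions with eigenvalues in $[1,\Lambda]$. Every $\Psi$ in their span satisfies $\|h\nabla\Psi\|^2\le\Lambda\|\Psi\|^2$ and $\|h^2\Delta\Psi\|_{L^2(\Omega_2)}\le\Lambda\|\Psi\|$. The trace inequality gives $|\Psi(s)|_S^2\le C_0h^{-1}\|\Psi\|^2$. By duality, $\sum_j|(\phi_j(s),Y)_S|^2\le C_0/h$ for each unit vector $Y\in L^2(S)$.

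The rank of $\Pi_t$ is at most $C_0(t/h)^{n-1}$ for $t\ge h$. So the mean over $j$ of $|\Pi_t\phi_j(s)|_S^2$ is at most $C_0t^{n-1}$. By interior elliptic regularity, the same holds for $|\Pi_th\phi_j'(s)|_S^2$ when $-s_0/2\le s\le-s_0/4$. We integrate in $s$ with $t=R$ and $t=3\eps$, and choose $j$ so that each of the two resulting quantities is at most three times its mean.
\end{pr}

\begin{lem}\label{loss}
If $J^2\lesssim\ell$, then $\int b|Qm|^2\lesssim h^{r_T}$ for every filter $Q$.
\end{lem}
\begin{pr}
We have $b|Qm|^2=b\tq^{-2}|Qw|^2$. For a thin edge, $b/\tq\lesssim\omega^2b(\ell)/q(\ell)$. Lemma~\ref{agm} then bounds the integral by $C\ell b(\ell)/q(\ell)=Ch^{r_T}$.

For a blunt edge,
\[
b\tq^{-2}\le\min(h^2s^{-\beta},s^{\beta-2\alpha})\le h^{r_T-1}(s/h)^{\gamma_0},
\]
where $\gamma_0=-\beta$ if $r_T=3-\beta$, and $\gamma_0=\beta-2\alpha$ otherwise. Since $r_T>0$, we have $\gamma_0>-3$. By Lemma~\ref{agm}, the region $s\ge h$ contributes $O(h^{r_T})$. It is thus enough to prove that $y:=|Qw|_S\lesssim s/h$ for $s\le h$.

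The second equation in~\eqref{eig} and the positivity of $h^2L+1/\tq$ on the range of $Q$ give, in the sense of distributions,
\[
h^2y''\ge-F,\qquad F=\Lambda|Q\phi|_S+|[h^2L,Q]w|_S.
\]
By Lemma~\ref{agm}, $\int_0^{2h}F\ud s\lesssim h$ and $y(s_1)\lesssim1$ for some $s_1\in[h,2h]$. As $y(0)=0$, the maximum principle gives
\[
y(s)\le\frac s{s_1}y(s_1)+\frac s{h^2}\int_0^{s_1}F\lesssim\frac sh\qquad\text{for }0\le s\le s_1.
\]
\end{pr}

We can now prove Theorem~\ref{T3}(a). Take $\phi$ from Lemma~\ref{count}. Let $Q=\psi_0(-\eps^{-2}h^2\Delta_S)$, where $\psi_0=0$ below $1$ and $\psi_0=1$ above $4$. Define
\[
T=1-\chi_0(1-Q)\ \text{ in }\Omega_2,\qquad T=\chi_1Q\ \text{ for }s\ge0,
\]
with $T=1$ in the part of $\Omega_2$ outside the collar. Then $u=T\phi$, extended by zero, belongs to $X$. By Lemmas~\ref{agm} and~\ref{count}, $\|u\|\ge1-C_0\eps^{(n-1)/2}-o(1)$. Writing $u=Tz+Tw$ in the gradient term of $\mathfrak p$, we find for $\vfi\in X$
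\[
\mathfrak p(u,\vfi)=-\int_\Omega([h^2\Delta,T]z)\,\bar\vfi+\int_{\Omega_1}\big((\zeta-\tq)Tm+\zeta[h^2\Delta,T]\phi\big)h^2\Delta\bar\vfi.
\]
Since $|\zeta-\tq|\le C_0hb$ and $|\zeta|\le C_0\tq$, Lemma~\ref{abs}(b) gives, with $\mu=\sqrt\lambda/h$,
\begin{equation}\label{test}
\begin{gathered}
\|u\|\le C_0\big(A_1N(\mu)+A_2N(\mu)^{1/2}\big),\\
A_1=h^{-1}\|[h^2\Delta,T]z\|+h^{-1}\|\tq^{1/2}[h^2\Delta,T]\phi\|_{L^2(\Omega_1)},\qquad A_2=\|b^{1/2}Tm\|.
\end{gathered}
\end{equation}
By Lemma~\ref{loss}, $A_2=O(h^{r_T/2})$. We estimate $A_1$ on each side of $S$.

In $\Omega_1$ we use Lemma~\ref{agm}. The terms containing a derivative of $\chi_1$ contribute $O(h^{-3/2}\ell^p)$. By~\eqref{comm}, those containing $[h^2L,Q]$ contribute $O((\tq(\ell)\ell^3)^{1/2})$. Both tend to zero if $p$ is large.

In $\Omega_2$ we have $z=\phi$, $1-Q=(1-Q)\Pi_{3\eps}$ and $[h^2L,Q]=[h^2L,Q]\Pi_{3\eps}+O(h^\infty)$. The principal symbol of $h^{-1}[h^2L,Q]$ is supported in $|\xi'|\le2\eps$ and bounded by $C_0\eps^{-2}|\xi'|^3$. So this operator has norm at most $C_0+o(1)$. By Lemma~\ref{count}, the contribution of $\Omega_2$ is at most $C_0\eps^{(n-1)/2}+o(1)$.

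If $N$ were bounded, letting $h\to0$ in~\eqref{test} would give $1\le C_0\eps^{(n-1)/2}\sup N$ for every $\eps$. As $n\ge2$, this is absurd, and (a) is proved.

\subsection*{The ball}

We turn to Theorem~\ref{T3}(b). Let $\Omega_2=\{|x|<\rho\}$, and extend $\chi_1$ by $1$ to $\Omega_2$.

Suppose first that the edge is blunt, so that $r_G=r_T$. Choose the $\phi_j$ to be products of radial functions and spherical harmonics. By comparison with the Dirichlet Laplacian of $\Omega'$, each harmonic carries at most $C_0/h$ of them. Hence those with $-h^2\Delta_S\le4\eps^2$ number at most $C_0\eps^{n-1}h^{-n}$. For a small fixed $\eps$ we may discard them before averaging in Lemma~\ref{count}. Then $Q\phi=\phi$, and~\eqref{test} holds with $T=\chi_1$. Here $\|u\|\to1$, $A_2=O(h^{r_T/2})$, and $A_1=O(h^{p-3/2})=O(h^{r_T})$ for large $p$. Thus $N(\mu)\gtrsim h^{-r_T}$.

Suppose now that the edge is thin, and put $\ell=h^\kappa$. Fix a real spherical harmonic of large degree $j$ and define $h$ by
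\[
h^2\Big(j+\frac{n-1}2\Big)\Big(j+\frac{n-3}2\Big)=\rho^2.
\]
On radial multiples of this harmonic, $h^2\Delta=h^2\p_s^2-c(s)$ with $c(s)=(1+s/\rho)^{-2}$. Let $\phi$ be a real minimizer of~\eqref{aux} among the normalized elements of $X$ of this form that vanish outside $\Omega'$, and let $\lambda$ be the minimum. The first zero of the Bessel function of order $k$ is $k+O(k^{1/3})$. Comparison with a Dirichlet eigenfunction of $\Omega_2$ therefore gives
\[
c(s_0)\le\lambda\le1+Ch^{2/3}.
\]
Define $m$, $w$ and $z$ as before. Equations~\eqref{eig} hold, $z\in H^2_{\mathrm{loc}}(\Omega')$, and~\eqref{test} is valid with $T=\chi_1$.

Put $t=s/\ell$ and $I_p=\int_{s>0}\tq\,t^pm^2$. We claim that
\begin{equation}\label{mom}
I_p\lesssim\ell\qquad\text{for every }p\ge-1.
\end{equation}
For $\tau>0$, the function $\phi((1+\tau)x)$ is a competitor after normalization. With $\tq=0$ on the negative axis, this yields
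\[
\lambda\le(1+\tau)^4\Big(\lambda-\int_{s>0}\big(\tq(s)-\tq(s-\tau\rho)\big)m^2\Big).
\]
Fatou's lemma gives $\int\tq'm^2\le4\lambda/\rho$. Since $\tq'\ge\alpha\tq/s$, this proves~\eqref{mom} for $p=-1$.

Next multiply $m=h^2\phi''-c\phi$ by $\tq t^p\phi$ and integrate over $s>0$. The derivatives of the weight produce an error $C\int(h/s)^2\tq t^p\phi^2$. It is absorbed where $s\ge C'h$ with $C'$ large, and the rest is $O((h/\ell)^p)$. As $\kappa<1$, we obtain for all large $p$
\begin{equation}\label{coer}
\int_{s>0}\tq\,t^p\big(\phi^2+|h\phi'|^2\big)\lesssim I_p+\ell.
\end{equation}
Now test the Euler equation of $\phi$ with $t_+^p\phi$. Since $\lambda-c\lesssim s+h^{2/3}\lesssim s+h^2/s^2$, we get
\[
I_p\lesssim\int_{s>0}t^p\Big(s+\frac{h^2}{s^2}\Big)\phi^2+\int_{s>0}\tq\,t^p|m|\Big(\frac hs|h\phi'|+\frac{h^2}{s^2}|\phi|\Big).
\]
The definition of $\kappa$ gives $s\le q\,t^{1-\alpha}$, $h^2/s^2\le q\,t^{-\alpha-2}$ and $h/s\le1/t$. Hence~\eqref{coer} implies, for large $p$,
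\[
I_p\lesssim I_{p-1}+I_{p-2}+I_{p+1-\alpha}+I_{p-2-\alpha}+\ell.
\]
All indices on the right lie in $]-1,p[$. Young's inequality gives $I_p\lesssim I_{-1}+\ell\lesssim\ell$, and~\eqref{mom} follows by interpolation.

By~\eqref{mom}, \eqref{coer} and the interior estimate for $-h^2\Delta z=\lambda\phi$, the functions $\phi$, $h\phi'$, $z$ and $hz'$ are $O(h^\infty)$ in $L^2$ on $\supp\chi_1'$, and $\|\chi_1\phi\|\to1$. So $A_1=O(h^\infty)$ in~\eqref{test}, while
\[
A_2^2\le\frac{b(\ell)}{q(\ell)}\,I_{\beta-\alpha}\lesssim h^{-2}\ell^{\beta+1-\alpha}=h^{r_G}.
\]
Therefore $N(\mu)\gtrsim h^{-r_G}$. This completes the proof of Theorem~\ref{T3}, and with it the proofs of Theorems~\ref{T1} and~\ref{T2}.\hfill\rule{1ex}{1ex}

\end{document}
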